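\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\LL}{\mathbb{L}}

\title{Universality of mathematical programs\\ with orthogonality type constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that mathematical programs with orthogonality type constraints (MPOC) are a normal form for semialgebraic optimization. Every closed semialgebraic set of dimension $d$ is the image of a polynomial MPOC feasible set which has only $d$ orthogonality type constraints and satisfies the linear independence constraint qualification (LICQ) everywhere. The map is polynomial and proper, and its fibres are contractible. No constraint qualification or genericity is assumed for the given set. Three further results accompany this theorem. First, the reformulation preserves the homotopy type of all lower level sets, and almost every linear perturbation of its objective makes all T-stationary points nondegenerate. Second, for compact piecewise linear sets a reformulation with LICQ and contractible fibres can be computed in polynomial time. Third, the number $d$ is optimal: sparsity constrained nonlinear optimization (SCNO) with at most $s$ nonzero entries needs exactly $s$ orthogonality type constraints.
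\end{abstract}

{\bf Keywords: orthogonality type constraints, semialgebraic optimization, LICQ, resolution of singularities, T-stationarity, Morse theory, sparsity constraint}

\vspace{2ex}
{\bf MSC-classification: 90C26, 90C33, 14P10}

\section{Introduction}

A mathematical program with orthogonality type constraints has the form
\[
\mbox{MPOC}:\quad \min_y\ \varphi(y)\quad\mbox{s.\,t.}\quad y\in M,
\]
where
\[
M=\left\{y\in\R^m\,\left|\,\begin{array}{l}
h_i(y)=0,\ i\in I,\quad g_j(y)\ge0,\ j\in J,\\
F_{1,l}(y)\cdot F_{2,l}(y)=0,\ F_{2,l}(y)\ge 0,\ l=1,\ldots,k
\end{array}\right.\right\}.
\]
\cite{BKS} used such constraints to express sparsity through auxiliary variables. \cite{LS21} developed a Morse theory for MPOC, based on a tailored linear independence constraint qualification (LICQ) and on T-stationarity. It recovers the M-stationary points of sparsity constrained nonlinear optimization (SCNO), but in degenerate form. In \cite{LS22} the reformulation is adjusted so that LICQ holds, and the degeneracy is removed by a linear term in the auxiliary variables. The singular set of sparse vectors is thus traded for a regular MPOC feasible set, without a change of homotopy type.

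We ask which other constraints can be treated in this way. Consider
\[
\mbox{P}:\quad \min_x\ f(x)\quad\mbox{s.\,t.}\quad x\in X,
\]
with an arbitrary closed semialgebraic set $X\subset\R^n$. For polynomial data this covers rank constraints, semi-infinite constraints, and mathematical programs with complementarity constraints (MPCC) that violate every constraint qualification. It also covers bilevel problems with a nonconvex lower level, as long as their feasible set is closed. A \emph{regular reformulation} of $X$ consists of a polynomial MPOC feasible set $M$ with LICQ at all points, and of a proper polynomial map $\pi$ from $M$ onto $X$ with contractible fibres. It does not depend on $f$. Our results are the following.

\begin{itemize}
\item[(1)] Every closed semialgebraic set of dimension $d$ has a regular reformulation with $d$ orthogonality type constraints, see Theorem \ref{thm:main}. LICQ is known to hold after a generic perturbation of the constraints, cf.\ \cite{SS} for MPCC and \cite{LS21} for MPOC, but a perturbation changes the feasible set. Here, $X$ is represented exactly. Exact representations as images of smooth manifolds are known from resolution of singularities, cf.\ \cite{BM} and \cite{CF}. They need not preserve even connectedness. The closest geometric analogue of our result is the cubical hyperresolution of \cite{GNPP}, which replaces a $d$-dimensional variety by a diagram of smooth varieties of length at most $d$. Theorem \ref{thm:main} produces a single system of constraints with independent derivatives.

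\item[(2)] The Morse theory of MPOC therefore applies to P. The lower level sets of P and of its reformulation are homotopy-equivalent, and T-stationary points are mapped to critical points of $f$ on a fixed stratification of $X$, see Theorem \ref{thm:global}. After almost every small linear perturbation the T-stationary points are nondegenerate, and they provide a cell decomposition of the lower level sets of P up to homotopy, see Theorem \ref{thm:cells}. For the related question of how stationary points behave under parametrizations by smooth manifolds we refer to \cite{LKB}.

\item[(3)] For compact piecewise linear sets, such as bounded feasible sets of linear MPCCs, a regular reformulation can be computed in polynomial time, see Theorem \ref{thm:poly}. In linear programming, by contrast, the removal of degeneracy by auxiliary variables may need exponential size, cf.\ \cite{KW}. We show that such an obstruction persists for MPOC with affine data, see Proposition \ref{prop:affine}.

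\item[(4)] The bound $d$ is sharp, and SCNO is an extremal case. Each regular reformulation of the constraint $\|x\|_0\le s$ has a point with at least $s$ biactive orthogonality type constraints, see Theorem \ref{thm:scno}. In particular, ordinary nonlinear programming cannot take the place of MPOC in (1).
\end{itemize}

Section 2 constructs regular reformulations. Section 3 draws the consequences for Morse theory. Piecewise linear constraints are the subject of Section 4, and Section 5 treats SCNO and the sharpness of our results.

We write $\HH=[0,\infty)$, $\TT=\{(a,b)\in\R^2\,|\,ab=0,\ b\ge0\}$ and $\LL=\TT\cap\HH^2$. The polyhedron of a simplicial complex $K$ is $|K|$, and $D$ denotes derivatives. For real algebraic geometry we follow \cite{BCR}. In particular, a Nash map is a semialgebraic $C^\infty$-map, and a regular map is a quotient of polynomial maps with nowhere vanishing denominator.

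\section{Regular reformulations}

We list all the functions $h_i,g_j,F_{1,l},F_{2,l}$ as $G_\alpha$ and call them constraint functions. Those vanishing at $y$ are \emph{active} at $y$. The $l$-th orthogonality type constraint is \emph{biactive} if $F_{1,l}$ and $F_{2,l}$ are both active.

\begin{definition}[LICQ, \citealp{LS21}]
LICQ holds at $y\in M$ if the derivatives of the active constraint functions are linearly independent at $y$.
\end{definition}

The next notion, a special case of a cell-like map, expresses that auxiliary variables do not alter the topology.

\begin{definition}[Faithful map]
A continuous semialgebraic map between locally compact semialgebraic sets is \emph{faithful} if it is proper and all its fibres are nonempty and contractible.
\end{definition}

\begin{lemma}[Faithful maps]\label{lem:faith}
Let $\pi:M\to X$ be faithful.
\begin{itemize}
\item[(i)] For each locally compact semialgebraic $A\subset X$, the map $\pi^{-1}(A)\to A$ is a homotopy equivalence.
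\item[(ii)] The composition of $\pi$ with another faithful map is faithful.
\item[(iii)] If $\psi:X'\to X$ is continuous and semialgebraic, and $X'$ is locally compact, then the pull-back $\{(x',y)\,|\,\psi(x')=\pi(y)\}\to X'$ is faithful.
\end{itemize}
\end{lemma}

\begin{proof}
Locally compact semialgebraic sets are Euclidean neighborhood retracts. A proper surjection with contractible fibres between such spaces is a homotopy equivalence, see \citet[Theorem 1.2]{La}. This gives (i). Applying (i) to the fibres of the outer map gives (ii). A pull-back of $\pi$ is proper, and its fibres are fibres of $\pi$.
\end{proof}

\begin{definition}[Regular reformulation]
A \emph{regular reformulation} of $X\subset\R^n$ consists of an MPOC feasible set $M\subset\R^m$ with polynomial constraint functions and a polynomial map $\pi:\R^m\to\R^n$ such that
\begin{itemize}
\item[] R1: LICQ holds at every point of $M$,
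\item[] R2: $\pi$ restricts to a faithful map $M\to X$.
\end{itemize}
\end{definition}

Our construction starts from a triangulation of $X$. A point of $X$ is then given by a simplex and by barycentric coordinates. Lemma \ref{lem:sel} describes the choice of the simplex by smooth constraints. Lemma \ref{lem:res} makes the dependence on the barycentric coordinates polynomial. All simplices share one parameter space of dimension $d$, and orthogonality type constraints are needed only there. This is why $d$ of them suffice.

Fix integers $d,N\ge1$. Let $K^*$ be the simplicial complex with vertices $[j,b]$, where $j\in\{0,\ldots,d\}$ is a \emph{colour} and $b\in\{0,1\}^N$ is a \emph{label}. Its simplices are the sets of vertices with pairwise different colours. A simplex is thus a family of bits $\beta_{j,i}$, where $j$ runs through its colours and $i=1,\ldots,N$.

A \emph{pattern} $\gamma$ prescribes the values of some bits $\beta_{j,i}$. It \emph{occurs} in a simplex if these bits are all present and have the prescribed values. For a list $\Gamma$ of patterns, the simplices in which none of them occurs form a subcomplex $K(\Gamma)$. Every subcomplex of $K^*$ arises in this way, as we may list all missing simplices.

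Let $C_\gamma$ be the set of colours used by $\gamma$. Let $P_\gamma(\beta)$ be the product of $\beta_{j,i}^2$ over the bits prescribed to be one and of $(1-\beta_{j,i})^2$ over those prescribed to be zero. We put $L=(d+1)N$ and
\[
Q=\Big\{(\lambda,z)\in\HH^{d+1}\times\HH^{d+1}\,\Big|\,\sum_{j=0}^d\lambda_j=1,\ \lambda_jz_j=0\mbox{ for all }j\Big\},
\qquad
T_\gamma=P_\gamma(\beta)\prod_{j\in C_\gamma}(1-z_j).
\]
For $\theta\in(1/4,1)$, let $Y_\theta$ be the set of $(\lambda,z,\beta,\omega)\in Q\times\R^L\times\R^L$ which satisfy, for all $j$ and $i$,
\begin{equation}\label{eq:sel}
\beta_{j,i}(1-\beta_{j,i})=L\,z_j\,\omega_{j,i},\qquad z_j\le1,\qquad
\Theta:=\|\omega\|^2+\sum_{\gamma\in\Gamma}T_\gamma\le\theta .
\end{equation}
The vector $\beta_j=(\beta_{j,1},\ldots,\beta_{j,N})$ is binary if $z_j=0$. It is gradually released as $z_j$ grows.

\begin{lemma}[Selection of a simplex]\label{lem:sel}
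The formula
\[
\tau(\lambda,z,\beta,\omega)=\sum_{j:\,\lambda_j>0}\lambda_j\,[j,\beta_j]
\]
defines a faithful map $\tau:Y_\theta\to|K(\Gamma)|$.
\end{lemma}

\begin{proof}
If $\lambda_j>0$, then $z_j=0$ and $\beta_j$ is binary. Suppose that a pattern $\gamma\in\Gamma$ occurs in the simplex with the vertices $[j,\beta_j]$, $\lambda_j>0$. Then $T_\gamma=1$. This is impossible, since all summands of $\Theta$ are nonnegative and $\theta<1$. Hence $\tau$ is well defined. The barycentric coordinate of $\tau$ at the vertex $[j,b]$ is $\lambda_j\chi_b(\beta_j)$, where
\begin{equation}\label{eq:chi}
\chi_b(\beta_j)=\prod_{i=1}^N\big(b_i\beta_{j,i}+(1-b_i)(1-\beta_{j,i})\big).
\end{equation}
So $\tau$ is continuous and semialgebraic. It is proper, because $Y_\theta$ is compact.

Fix a point of $|K(\Gamma)|$, and let $S$ be the set of colours with positive weight. On its fibre, $\lambda$ and $\beta_j$, $j\in S$, are fixed, and $z_j=0$ for $j\in S$. Let $Z$ be the image of the fibre under the projection which forgets $\omega$. For fixed $z$ and $\beta$, the solutions $\omega$ of (\ref{eq:sel}) form a compact convex set. By Lemma \ref{lem:faith}, it suffices to show that $Z$ is nonempty and contractible.

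A point of $Z$ stays in $Z$ if some $z_j$, $j\notin S$, is increased to $z_j'\le1$. Indeed, replacing $\omega_j$ by $(z_j/z_j')\,\omega_j$ preserves the equations, and no summand of $\Theta$ grows. Thus $Z$ deformation retracts onto its part with $z_j=1$ for all $j\notin S$. There, all $T_\gamma$ vanish, and this part is the set of $(\beta_j)_{j\notin S}$ with
\[
\sum_{j\notin S}\sum_{i=1}^N\beta_{j,i}^2(1-\beta_{j,i})^2\le L^2\theta .
\]
It contains the unit cube, on which the sum is at most $L/16$. Moving each coordinate straight to the interval $[0,1]$ does not increase the sum. This is a deformation retraction onto the cube.
\end{proof}

For the second ingredient we recall three classical theorems.
\begin{itemize}
\item[(E)] Let $\Omega\subset\R^m$ be open and semialgebraic. A continuous semialgebraic function on $\Omega$ can be approximated by a Nash function up to any positive continuous semialgebraic error. This is Efroymson's theorem, see \citet[Theorem 8.8.4]{BCR}.

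\item[(AM)] Let $\Omega$ be also connected, and let $\nu$ be a Nash map on $\Omega$. Then there are a nonsingular real algebraic set $V$ of dimension $m$, a polynomial map $V\to\R^m$, and a connected component $U$ of the preimage of $\Omega$ which is mapped diffeomorphically onto $\Omega$, such that the pull-back of $\nu$ to $U$ is the restriction of a polynomial map. This is due to Artin and Mazur, see \citet[Theorem 8.4.4]{BCR}.

\item[(H)] Let $V$ be a nonsingular real algebraic set with a regular map to $\R^q$. Then $V$ embeds into a nonsingular real algebraic set $\overline V$, as the complement of finitely many nonsingular algebraic hypersurfaces with normal crossings, such that the map extends to a proper regular map $\overline V\to\R^q$. This is the resolution theorem of \cite{Hi}, applied to the Zariski closure of the graph in $\mathbb P^m\times\R^q$ and to its part at infinity.
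\end{itemize}
As usual, quasi-projective real varieties are regarded as real algebraic sets, see \citet[Proposition 3.2.10 and Theorem 3.4.4]{BCR}.

\begin{lemma}[Resolution of continuous maps]\label{lem:res}
Let $\sigma:\R^d\to\R^q$ be continuous and semialgebraic. Then there exist a nonsingular real algebraic set $W$, polynomial maps
\[
u:W\to\R^d,\qquad \tilde\sigma:W\to\R^q,\qquad r_0,\ldots,r_d:W\to\R,
\]
and a union $B$ of connected components of $\{p\in W\,|\,\min_j r_j(p)=0\}$ such that:
\begin{itemize}
\item[(i)] at each point of $W$, the differentials on $W$ of the vanishing $r_j$ are linearly independent,
\item[(ii)] $\tilde\sigma=\sigma\circ u$ on $B$,
\item[(iii)] $u:B\to\R^d$ is faithful.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: Smoothing.} Let $\Omega=\R^d\times(0,\infty)$ have coordinates $(u,t)$. By (E), there is a Nash map $\tilde\sigma:\Omega\to\R^q$ with
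\begin{equation}\label{eq:app}
\|\tilde\sigma-\sigma\circ u\|\le t .
\end{equation}
We apply (AM) and keep the names $u,t,\tilde\sigma$ for the resulting polynomial maps on $V$ and for all their later pull-backs. After deleting $\{t=0\}$ from $V$, the set $U$ is a connected component of $V$. By (H), the map $(u,t,\tilde\sigma)$ extends to a proper regular map on $\overline V$, where $\dim\overline V=d+1$.

\emph{Step 2: Reduction to $d+1$ hypersurfaces.} At most $d+1$ of the hypersurfaces forming $\overline V\setminus V$ pass through any point. Blow up their $(d+1)$-fold intersections. The $d$-fold intersections of their strict transforms are now pairwise disjoint and nonsingular. Blow these up, and continue down to the twofold intersections. These $d$ stages preserve $V$, the normal crossings and the properness.

The exceptional hypersurfaces created in one stage are disjoint, and they remain so. At the end, the strict transforms of the original hypersurfaces are disjoint as well. We may therefore assume that
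\[
\overline V\setminus V=H_0\cup\ldots\cup H_d,
\]
with nonsingular hypersurfaces $H_j$, possibly disconnected or empty, which have normal crossings.

\emph{Step 3: Cutting along the hypersurfaces.} We use an algebraic form of the real oriented blow-up, cf.\ \cite{AC}. Let the components of a polynomial map $e_j$ generate the ideal of $H_j$. Locally on $\overline V$, this ideal is generated by one of these components. Hence $p\mapsto\R\, e_j(p)$ extends across $H_j$ to a regular map $\Lambda_j$ from $\overline V$ into a projective space. Put
\[
W=\{(p,\eta_0,\ldots,\eta_d)\,|\,p\in\overline V,\ \eta_j\in\Lambda_j(p),\ \|\eta_j\|=1\},\qquad r_j=\langle\eta_j,e_j(p)\rangle .
\]
This is a nonsingular real algebraic set and a finite covering of $\overline V$. Locally, $r_j$ is an equation of $H_j$ times a nowhere vanishing smooth function, so (i) holds. Replacing $W$ by a graph turns the regular maps $u,t,\tilde\sigma,r_j$ into polynomials.

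By (i), the set $W_+=\{r_0\ge0,\ldots,r_d\ge0\}$ is a manifold with corners. In particular, it is a topological manifold with boundary $\{\min_jr_j=0\}$. Over each $p\in V$, exactly one choice of $\eta_0,\ldots,\eta_d$ makes all $r_j$ positive. So the interior of $W_+$ is a copy of $V$. Let $C$ be the connected component of $W_+$ with interior $U$, and let $B$ be its boundary.

\emph{Step 4: The fibres.} By continuity, (\ref{eq:app}) holds on $C$. Since $(u,t,\tilde\sigma)$ is proper, so is $(u,t):C\to\R^d\times\HH$. This map sends the dense interior of $C$ homeomorphically onto $\Omega$. Consequently, $B=C\cap\{t=0\}$. Now (ii) follows from (\ref{eq:app}), and $u:B\to\R^d$ is proper and onto.

The fibre $B_0$ over $u_0\in\R^d$ is compact and semialgebraic, hence a retract of a neighborhood in $C$. By properness, this neighborhood contains
\[
O=\{p\in C\,|\,\|u(p)-u_0\|<\varepsilon,\ t(p)<\varepsilon\}
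\]
for some $\varepsilon>0$. The set $O$ is a topological manifold with boundary, so it is homotopy-equivalent to its interior. The latter is the product of a ball and an interval. Thus $B_0$ is a retract of a contractible space, and (iii) follows.
\end{proof}

The set $W$ need not be given by equations with independent derivatives. We repair this by the familiar device of passing to its normal bundle.

\begin{lemma}[Independent equations]\label{lem:eq}
Let polynomial MPOC constraints be imposed on a nonsingular real algebraic set $W\subset\R^m$. Let $E$ be a compact and relatively open subset of their solution set in $W$. Suppose that at each point of $E$ the differentials on $W$ of the active constraint functions are linearly independent. Then $E$ has a regular reformulation with the same number of orthogonality type constraints.
\end{lemma}

\begin{proof}
Let the components of $e:\R^m\to\R^q$ generate the ideal of $W$. On $W$, the matrix $S=De\,(De)^T$ has constant rank $c=m-\dim W$. Write $\det(t\,\mathrm{Id}-S)=\sum_{i=0}^q s_it^{q-i}$ and consider the polynomial matrix $\Pi=\sum_{i=0}^c s_iS^{c-i}$. At points of $W$, it vanishes on the range of $De$ and acts as the nonzero scalar $s_c$ on the orthogonal complement.

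The Jacobian of the $q$ equations
\begin{equation}\label{eq:ci}
e(p)-\Pi(p)\eta=0,\qquad (p,\eta)\in\R^m\times\R^q,
\end{equation}
therefore has rank $q$ along $W\times\{0\}$. Near this set, their solutions form a manifold of dimension $m$. The vector bundle $\mathcal V=\{(p,\eta)\,|\,p\in W,\ \eta\in\operatorname{range}De(p)\}$ consists of solutions and also has dimension $m$. So the two sets coincide near $W\times\{0\}$.

Let $M'$ be defined by (\ref{eq:ci}), by $\delta^2-\|\eta\|^2\ge0$, and by the given constraints on $p$. For small $\delta>0$, the compact set
\[
M=\{(p,\eta)\in\mathcal V\,|\,p\in E,\ \|\eta\|\le\delta\}
\]
is open in $M'$. LICQ holds on $M$, because the given constraints depend only on $p$, while $\|\eta\|^2$ has a nonzero derivative along the fibres of $\mathcal V$ whenever $\eta\ne0$. The fibres of $M\to E$ are closed balls.

It remains to remove the closed set $M'\setminus M$. We restrict to a closed ball with $M$ in its interior. By the Weierstrass theorem, some polynomial is positive on $M$ and negative on the part of $M'\setminus M$ in this ball. We require it to be nonnegative. Both new inequalities are inactive on $M$.
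\end{proof}

We can now prove the main result.

\begin{theorem}[Universality of MPOC]\label{thm:main}
Every nonempty closed semialgebraic set $X\subset\R^n$ of dimension $d$ has a regular reformulation with $d$ orthogonality type constraints.
\end{theorem}

\begin{proof}
If $d=0$, say $X=\{x^1,\ldots,x^q\}$, take $M=\{y\in\R\,|\,(y-1)\cdots(y-q)=0\}$ and an interpolating polynomial map $\pi$. Let $d\ge1$. In Steps 1--4 we assume that $X$ is compact.

\emph{Step 1: Triangulation.} There is a semialgebraic homeomorphism $\psi:|K|\to X$ with a finite complex $K$ of dimension $d$, see \citet[Theorem 9.2.1]{BCR}. We pass to the barycentric subdivision and colour each barycentre by the dimension of its simplex. After choosing distinct labels, we have $K=K(\Gamma)\subset K^*$ for suitable $N$ and $\Gamma$. Extend $\psi$ to a continuous semialgebraic map $|K^*|\to\R^n$, see \citet[Proposition 2.6.9]{BCR}.

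For each tuple of labels $b=(b_0,\ldots,b_d)$ we put, using (\ref{eq:chi}),
\[
\psi_b(\lambda)=\psi\Big(\sum_{j=0}^d\lambda_j[j,b_j]\Big),\qquad \chi_b(\beta)=\prod_{j=0}^d\chi_{b_j}(\beta_j).
\]
Then
\begin{equation}\label{eq:int}
\psi\circ\tau=\sum_b\chi_b(\beta)\,\psi_b(\lambda)\quad\mbox{on }Y_\theta .
\end{equation}
Indeed, if $\lambda_j>0$, only terms with $b_j=\beta_j$ contribute. If $\lambda_j=0$, then $\psi_b(\lambda)$ does not depend on $b_j$, and the factors $\chi_{b_j}(\beta_j)$ sum to one.

\emph{Step 2: Resolution of the parameter space.} The map $(\lambda,z)\mapsto(1+\sum_jz_j)\lambda-z$ is a semialgebraic homeomorphism from $Q$ onto the hyperplane of vectors with coordinate sum one. Its inverse recovers $z$ as the negative part and $\lambda$ as the normalized positive part. We thus identify $Q$ with $\R^d$ and apply Lemma \ref{lem:res} to
\[
\sigma(\lambda,z)=\big(z,(\psi_b(\lambda))_b\big).
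\]
We obtain $W$, $r_0,\ldots,r_d$, a faithful map $B\to Q$, $p\mapsto(\lambda(p),z(p))$, and polynomial maps $\tilde z,\tilde\psi_b$ on $W$ with
\[
\tilde z(p)=z(p),\qquad \tilde\psi_b(p)=\psi_b(\lambda(p))\qquad\mbox{for }p\in B .
\]

\emph{Step 3: The constraints.} Let $A$ be the set of $(\xi,v)\in\R^2$ with
\begin{equation}\label{eq:A}
\xi(1-\xi)\cdot v=0,\quad v\ge0,\quad -1\le\xi\le2 .
\end{equation}
This system has one orthogonality type constraint, with $F_1=\xi(1-\xi)$ and $F_2=v$, and it satisfies LICQ. The map $(\xi,v)\mapsto(\xi v,(1-\xi)v)$ from $A$ to $\LL$ is faithful. Its fibre over the origin is a segment, and all other fibres are points.

Next, $\{r\in\R^{d+1}\,|\,\min_jr_j=0\}$ is homeomorphic to $\LL^d$ via
\[
r\mapsto(m_{l-1}-m_l,\ r_l-m_l)_{l=1,\ldots,d},\qquad m_l=\min\{r_0,\ldots,r_l\}.
\]
Composing with the inverse, we obtain a faithful map $R:A^d\to\{\min_jr_j=0\}$ with the polynomial components
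\[
R_0=\sum_{l=1}^d\xi_lv_l,\qquad R_j=(1-\xi_j)v_j+\sum_{l>j}\xi_lv_l,\quad j=1,\ldots,d .
\]

For parameters $\rho,\kappa\in(0,\infty)^{d+1}$ and $\theta\in(1/4,1)$, we impose the following constraints on $(p,\xi,v,\beta,\omega)\in W\times\R^{2d+2L}$:
\begin{itemize}
\item[] C1: $(\xi_l,v_l)$ satisfies (\ref{eq:A}) for $l=1,\ldots,d$,
\item[] C2: $\rho_jr_j(p)=R_j(\xi,v)$ for $j=0,\ldots,d$,
\item[] C3: (\ref{eq:sel}) holds with $z_j$ replaced by $\kappa_j\tilde z_j(p)$.
\end{itemize}
They contain $d$ orthogonality type constraints. C1 and C2 imply $\min_jr_j(p)=0$. Hence the set $E$ of solutions with $p\in B$ is open and closed in the solution set.

We claim that the polynomial map $\pi=\sum_b\chi_b(\beta)\tilde\psi_b(p)$ is faithful from $E$ to $X$. By (\ref{eq:int}), it factors as
\[
(p,\xi,v,\beta,\omega)\ \mapsto\ (p,\beta,\omega)\ \mapsto\ \big(\lambda(p),(\kappa_jz_j(p))_j,\beta,\omega\big)\in Y_\theta,
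\]
followed by $\psi\circ\tau$. The first map is a pull-back of $R$. The second is a pull-back of $p\mapsto(\lambda(p),(\kappa_jz_j(p))_j)$. This map from $B$ to $Q$ is faithful, since rescaling $z$ is a homeomorphism of $Q$. The claim follows from Lemmas \ref{lem:faith} and \ref{lem:sel}. In particular, $E$ is compact.

\emph{Step 4: LICQ.} For the moment, regard $\rho,\kappa,\theta$ as additional variables. At a solution of C1--C3, take a vanishing linear combination of the differentials of the active constraint functions. Its coefficients vanish, in the following order.
\begin{itemize}
\item[(a)] The variable $\theta$ occurs only in $\theta-\Theta$.
\item[(b)] Among the remaining functions, $\beta_{j,i}$ and $\omega_{j,i}$ occur only in their own equation. Its derivative in $\omega_{j,i}$ is nonzero if $\tilde z_j(p)\ne0$. Otherwise $\beta_{j,i}\in\{0,1\}$, and its derivative in $\beta_{j,i}$ is nonzero.
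\item[(c)] Now $\kappa_j$ occurs only in $1-\kappa_j\tilde z_j(p)$. If this function is active, then $\tilde z_j(p)\ne0$.
\item[(d)] For the equations in C2 with $r_j(p)\ne0$ we use the derivative in $\rho_j$. For the others we use the derivative in $p$ and Lemma \ref{lem:res}(i).
\item[(e)] What is left is C1, which satisfies LICQ.
\end{itemize}
For each subset of the constraint functions, the points at which they vanish with independent differentials form a manifold in the enlarged space. By Sard's theorem, some $(\rho,\kappa,\theta)$ is a regular value of the projections of all these manifolds to the parameter space. With these parameters fixed, the active differentials on $W\times\R^{2d+2L}$ are independent at every point of $E$. Lemma \ref{lem:eq} and Lemma \ref{lem:faith}(ii) complete the compact case.

\emph{Step 5: Unbounded sets.} Map $X$ into the unit sphere of $\R^{n+1}$ by inverse stereographic projection, and add the north pole. The resulting compact set has dimension $d$. Let $(\hat M,\hat\pi)$ be its regular reformulation. We add a variable $y_0$ and the equation $y_0(1-\hat\pi_{n+1}(y))=1$. This preserves LICQ and removes exactly the fibre over the pole. Then $\pi=y_0\cdot(\hat\pi_1,\ldots,\hat\pi_n)$ is a faithful map onto $X$.
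\end{proof}

\begin{remark}[Variants]\label{rem:var}
\mbox{}
\begin{itemize}
\item[(i)] With a new variable for each intermediate product, all constraint functions become at most quadratic and $\pi$ becomes a coordinate projection. R1 and R2 persist, since $M$ is replaced by a graph.
\item[(ii)] Using $\LL$ in place of $A$ gives Theorem \ref{thm:main} for MPCC, with $d$ complementarity constraints and MPCC-LICQ. In particular, each polynomial bilevel problem with a closed feasible set has such a reformulation. The usual Karush-Kuhn-Tucker reformulation relies on convexity and a constraint qualification in the lower level, cf.\ \cite{DD}.
\item[(iii)] If $f$ is merely continuous and semialgebraic, replace $X$ by the graph of $f$ over $X$. This keeps the dimension and makes the objective linear.
\end{itemize}
\end{remark}

\section{Morse theory}

We first recall the relevant notions for an MPOC with objective $\varphi\in C^2$.

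\begin{definition}[T-stationarity, \citealp{LS21}]
A point $y\in M$ is \emph{T-stationary} if $D\varphi(y)=\sum_\alpha\mu_\alpha DG_\alpha(y)$, with the sum taken over the active constraint functions, and the following sign conditions hold. The multipliers of the $g_j$ are nonnegative. For each biactive $l$, the multipliers $\varrho_{1,l},\varrho_{2,l}$ of $F_{1,l},F_{2,l}$ satisfy $\varrho_{1,l}=0$ or $\varrho_{2,l}\le0$.

It is \emph{nondegenerate} if LICQ holds, the multipliers of the active $g_j$ and of the biactive pairs are nonzero, and the Hessian of $\varphi-\sum_\alpha\mu_\alpha G_\alpha$ is nonsingular on the common kernel of the active derivatives. Its \emph{T-index} is the number of negative eigenvalues of this restricted Hessian plus the number of biactive constraints.
\end{definition}

Put $M_a=\{y\in M\,|\,\varphi(y)\le a\}$ and $M_a^b=\{y\in M\,|\,a\le\varphi(y)\le b\}$. If LICQ holds on $M$, the following facts are available from \cite{LS21}.
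\begin{itemize}
\item[] F1: Local minimizers are T-stationary. A nondegenerate local minimizer is strict and has no biactive constraint.
\item[] F2: If $M_a^b$ is compact and free of T-stationary points, then $M_a$ is a deformation retract of $M_b$.
\item[] F3: Let $M_a^b$ be compact and contain exactly one T-stationary point. If it is nondegenerate of T-index $t$ and has its value in $(a,b)$, then $M_b$ has the homotopy type of $M_a$ with a $t$-cell attached.
\end{itemize}
F2 is what the proof of their deformation theorem provides. The homeomorphism in its statement need not exist, as $\varphi=y_1+y_2$ on $\TT$ shows, and we do not use it.

From now on, $(M,\pi)$ is a regular reformulation of $X$, and $f\in C^2(\R^n,\R)$ is semialgebraic. The sets $X_a$ and $X_a^b$ are defined by means of $f$ as above. For $c\in\R^m$ we consider
\[
\mbox{MPOC}(c):\quad\min_y\ f(\pi(y))+c^Ty\quad\mbox{s.\,t.}\quad y\in M .
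\]

\begin{theorem}[Global structure]\label{thm:global}
\mbox{}
\begin{itemize}
\item[(i)] A point $x\in X$ is a local minimizer of P if and only if all points of its fibre are local minimizers of $\mbox{MPOC}(0)$. The same holds for global minimizers.
\item[(ii)] For every $a$, the map $\pi:M_a\to X_a$ is a homotopy equivalence, where $M_a$ refers to $\mbox{MPOC}(0)$.
\item[(iii)] If $X_a^b$ is compact and contains no image of a T-stationary point of $\mbox{MPOC}(0)$, then $X_a\hookrightarrow X_b$ is a homotopy equivalence.
\item[(iv)] There is a finite partition of $X$ into semialgebraic $C^2$-manifolds, independent of $f$, such that $\pi$ maps each T-stationary point of $\mbox{MPOC}(0)$ to a critical point of $f$ on one of them. In particular, there are only finitely many T-stationary values.
\end{itemize}
\end{theorem}

\begin{proof}
Since $\pi$ is proper, each neighborhood of a fibre contains the preimage of a neighborhood of its base point. Together with continuity and surjectivity, this gives (i). Assertion (ii) is Lemma \ref{lem:faith}(i), and (iii) follows from (ii), properness and F2.

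For (iv), partition $M$ according to the set of active constraint functions. The restriction of $\pi$ to $M$ has a finite semialgebraic $C^2$-stratification compatible with this partition, in which each stratum of $M$ is mapped submersively onto a stratum of $X$, see \citet[4.8]{DM}. At a T-stationary point $y$, the derivative of $f\circ\pi$ vanishes on the tangent space of the stratum through $y$. Hence $Df(\pi(y))$ vanishes on the tangent space of the image stratum. A semialgebraic function has finitely many critical values on each stratum.
\end{proof}

The objective of $\mbox{MPOC}(0)$ is constant on the fibres, so its T-stationary points will usually be degenerate. As for the sparsity constraint in \cite{LS22}, a linear term resolves this. The genericity argument below follows \cite{SR}.

\begin{theorem}[Nondegeneracy and cell decomposition]\label{thm:cells}
\mbox{}
\begin{itemize}
\item[(i)] For almost all $c$, the T-stationary points of $\mbox{MPOC}(c)$ are nondegenerate and have pairwise different values.
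\item[(ii)] Let $X$ be compact, and let $a$ differ from the finitely many T-stationary values of $\mbox{MPOC}(0)$. For all sufficiently small $c$ as in (i), the set $X_a$ has the homotopy type of a finite CW-complex with one $t$-cell for each T-stationary point of $\mbox{MPOC}(c)$ with T-index $t$ and value below $a$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) For a subset $\mathcal A$ of the constraint functions, let $Z_{\mathcal A}$ be the manifold on which they vanish with independent derivatives. Consider
\[
Z_{\mathcal A}\times\R^{\mathcal A}\to\R^m,\qquad (y,\mu)\mapsto\Big(\sum_{\alpha\in\mathcal A}\mu_\alpha DG_\alpha(y)-D(f\circ\pi)(y)\Big)^T .
\]
This is a $C^1$-map between manifolds of dimension $m$. A T-stationary point of $\mbox{MPOC}(c)$ with active set $\mathcal A$ gives a preimage of $c$. The map is regular there exactly if the restricted Hessian is nonsingular. Its critical values form a null set, and so do the images of the hypersurfaces $\{\mu_\alpha=0\}$. For $c$ outside these null sets, all T-stationary points are nondegenerate.

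The regular points of these maps are covered by countably many local inverses $c\mapsto(y(c),\mu(c))$. The value $f(\pi(y(c)))+c^Ty(c)$ has gradient $y(c)$ with respect to $c$. Hence two branches have equal values at different points only for $c$ on a hypersurface. We exclude these null sets as well.

(ii) The set of pairs $(y,c)$ such that $y$ is T-stationary for $\mbox{MPOC}(c)$ is closed. To see this, give inactive functions the multiplier zero. The sign conditions then hold for all $j$ and $l$, and they are closed. Along a convergent sequence the multipliers converge, due to LICQ at the limit.

Since $M$ is compact, there is $\delta>0$ such that for all small $c$ no T-stationary value lies in $[a-2\delta,a+2\delta]$, and $|c^Ty|\le\delta$ on $M$. The lower level sets of $\mbox{MPOC}(0)$ and $\mbox{MPOC}(c)$ satisfy
\[
M_{a-\delta}(0)\subset M_a(c)\subset M_{a+\delta}(0)\subset M_{a+2\delta}(c).
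\]
By F2, both compositions of two consecutive inclusions are homotopy equivalences. Hence all three inclusions are. By Theorem \ref{thm:global}(ii) and F2, $M_a(c)$ is homotopy-equivalent to $X_a$.

The T-stationary points of $\mbox{MPOC}(c)$ form a countable semialgebraic set, so they are finite in number. Passing their values one by one with F2 and F3 gives the cell decomposition.
\end{proof}

In particular, the $t$-th Betti number of $X_a$ is at most the number of these T-stationary points with T-index $t$. Also, the convergence theorem of \cite{LS21} for the Scholtes-type regularization needs only LICQ at the limit point. It therefore holds for $\mbox{MPOC}(0)$ without further assumptions, and the limits are mapped to critical points as in Theorem \ref{thm:global}(iv).

We do not claim a one-to-one correspondence of stationary points. As in the reformulation of \cite{BKS}, a fibre may contain T-stationary points, and even local minimizers, which have no such meaning for P.

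\section{Piecewise linear constraints}

Theorem \ref{thm:main} does not bound the number of auxiliary variables or smooth constraints. For piecewise linear sets, Lemma \ref{lem:res} is not needed, and the construction becomes efficient. We say that $X\subset\R^n$ is \emph{given by sign conditions} if we have rational affine functions $\ell_1,\ldots,\ell_q$ and a Boolean circuit which decides from the signs of $\ell_1(x),\ldots,\ell_q(x)$ whether $x\in X$. This includes all combinations of affine inequality, complementarity, vanishing, switching and cardinality constraints.

\begin{theorem}[Polynomial size]\label{thm:poly}
For a nonempty compact set $X\subset\R^n$ given by sign conditions, a regular reformulation with $n+1$ orthogonality type constraints and at most quadratic constraint functions can be computed in polynomial time.
\end{theorem}

\begin{proof}
\emph{Step 1: A short list of patterns.} A \emph{cell} is a nonempty set of all points with a given sign vector. Since $X$ is compact, the closures of the cells in $X$ form a polytopal complex. One cell lies in the closure of another exactly if each nonzero sign of the first agrees with the corresponding sign of the second.

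By linear programming, we can decide in polynomial time whether a sign vector belongs to a $j$-dimensional cell in $X$. If so, we can compute a point $U/w$ of this cell with $U\in\mathbb Z^n$ and an integer $w\ge1$. For each $j=0,\ldots,n$, convert this algorithm into a Boolean circuit of polynomial size and fan-in two. Its inputs are the truth values of $\ell_i>0$ and $\ell_i<0$. A $j$-dimensional cell in $X$ gets the colour $j$. Its label is the list of the values of all inputs and gates, padded by constant gates to a common length $N$.

We take $d=n$ and let $\Gamma$ consist of the following patterns:
\begin{itemize}
\item[(a)] a gate has a wrong value,
\item[(b)] a circuit rejects,
\item[(c)] for colours $j<j'$, some input is one in colour $j$ and zero in colour $j'$.
\end{itemize}
There are polynomially many patterns, each with at most three bits. The simplices of $K(\Gamma)$ are the chains of cells in $X$. Thus $K(\Gamma)$ is a barycentric subdivision of the polytopal complex, with the computed points as vertices.

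The outputs $U_j(\beta_j)$ and $w_j(\beta_j)$ are linear functions of the bits. The map
\[
|K(\Gamma)|\to X,\qquad \sum_j\lambda_j[j,\beta_j]\mapsto\frac{\sum_j\lambda_jU_j(\beta_j)}{\sum_j\lambda_jw_j(\beta_j)},
\]
is a homeomorphism, because it differs from the piecewise linear realization only by a positive rescaling of the barycentric coordinates.

\emph{Step 2: The constraints.} For $j=0,\ldots,n$ let $(\xi_j,v_j)$ satisfy (\ref{eq:A}), and abbreviate $z_j=\xi_jv_j$ and $\lambda_j=(1-\xi_j)v_j$. We impose (\ref{eq:sel}) with $\theta=1/2$, as well as
\[
\sum_j\lambda_j=1,\qquad \Big(\sum_j\lambda_jw_j(\beta_j)\Big)\,x=\sum_j\lambda_jU_j(\beta_j).
\]
By Lemmas \ref{lem:faith} and \ref{lem:sel}, the projection to $x$ is a faithful map onto $X$. The system has polynomial size and bounded degree. Remark \ref{rem:var}(i) makes it quadratic.

\emph{Step 3: LICQ.} The variable $x$ occurs only in the last equations, with a coefficient of at least one. We may therefore ignore them. The active functions other than $\theta-\Theta$ have independent derivatives. Indeed, the equations in (\ref{eq:sel}) are handled as in Step 4(b) of the proof of Theorem \ref{thm:main}. For $\sum_j\lambda_j-1$ we use a variable $v_j$ with $\lambda_j>0$. The other functions depend on single pairs $(\xi_j,v_j)$, and (\ref{eq:A}) together with $\xi v\le1$ satisfies LICQ.

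Suppose that $\Theta=1/2$, and that $D\Theta$ vanishes on the tangent space of the manifold defined by the other active functions. For each $j$ there are three cases.

Case 1: $z_j=0$. We can vary $\omega_j$ freely, so $\omega_j=0$. Moreover, $\beta_j$ is binary.

Case 2: $0<z_j<1$. Here $\xi_j=1$, and we can vary $v_j=z_j$ while keeping $z_j\omega_j$ fixed. The derivative of $\Theta$ is
\[
-\frac{2\|\omega_j\|^2}{z_j}-\sum_{\gamma:\,j\in C_\gamma}\frac{T_\gamma}{1-z_j}.
\]
Hence $\omega_j=0$, and $T_\gamma=0$ whenever $j\in C_\gamma$.

Case 3: $z_j=1$. Then $T_\gamma=0$ for all $\beta$ whenever $j\in C_\gamma$. We can vary $\beta_{j,i}$ together with $\omega_{j,i}=\beta_{j,i}(1-\beta_{j,i})/L$. This gives $\beta_{j,i}\in\{0,1/2,1\}$, and so $\omega_{j,i}^2\le1/(16L^2)$.

Altogether, $\|\omega\|^2\le1/16$, and each $T_\gamma$ is zero or one. This contradicts $\Theta=1/2$.
\end{proof}

The quadratic terms in Theorem \ref{thm:poly} cannot be avoided, even for convex polytopes.

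\begin{proposition}[Affine data]\label{prop:affine}
Let $X$ be a polytope with a vertex that lies on $q$ edges. Each regular reformulation of $X$ with affine constraint functions and affine $\pi$ has at least $q$ constraint functions.
\end{proposition}

\begin{proof}
Let the vertex be the origin, and let $y$ be a point of its fibre. The affine subspace on which the functions active at $y$ vanish lies in $M$ near $y$. Since the origin is an extreme point of $X$, the map $\pi$ vanishes on this subspace. By LICQ, there are unique vectors $\mu_\alpha\in\R^n$, zero for inactive $\alpha$, with
\[
\pi=\sum_\alpha G_\alpha\,\mu_\alpha .
\]
Nearby points of the fibre have smaller active sets, so uniqueness shows that they yield the same vectors. The fibre is connected, hence the $\mu_\alpha$ do not depend on $y$.

Take an edge at the origin. By properness, a nonzero point of it has a preimage $y'\in M$ arbitrarily close to some point $y$ of the fibre. Use the functions active at $y$ as part of an affine coordinate system. Moving from $y$ only in the coordinate $G_\alpha$, up to the value $G_\alpha(y')$, keeps us in $M$. So each summand $G_\alpha(y')\mu_\alpha$ lies in $X$. Their sum spans an extreme ray of the cone generated by $X$. Thus some nonzero $\mu_\alpha$ is parallel to the edge. Different edges at a vertex are not parallel.
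\end{proof}

For example, the polytope of doubly stochastic $n\times n$ matrices is given by $n^2$ inequalities and $2n$ equations. Each of its vertices lies on at least $(n-1)!$ edges, see \cite{BR}.

\section{Application to SCNO}

We return to the problem from which orthogonality type constraints arose:
\[
\mbox{SCNO}:\quad\min_x\ f(x)\quad\mbox{s.\,t.}\quad x\in\Sigma_s=\{x\in\R^n\,|\,\|x\|_0\le s\},
\]
where $\|x\|_0$ is the number of nonzero entries and $1\le s<n$. The constraints of \cite{LS22},
\[
\sum_{i=1}^ny_i\ge n-s,\qquad x_iy_i=0,\quad 0\le y_i\le1+\varepsilon,\quad i=1,\ldots,n,
\]
with $0<\varepsilon\le1/(n-s)$, form a regular reformulation of $\Sigma_s$. Its fibres are polytopes, and it uses $n$ orthogonality type constraints. We now determine the least possible number.

\begin{theorem}[Sharpness]\label{thm:scno}
Every regular reformulation of $\Sigma_s$ has a point with at least $s$ biactive constraints. Hence the least number of orthogonality type constraints in a regular reformulation of $\Sigma_s$ is $s=\dim\Sigma_s$.
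\end{theorem}

\begin{proof}
By Theorem \ref{thm:main}, $s$ constraints suffice. Suppose that $(M,\pi)$ is a regular reformulation with at most $s-1$ biactive constraints at each point. For $\nu=0,\ldots,s-1$, let $S_\nu$ be the set of points with exactly $\nu$ biactive constraints.

By LICQ, near a point of $S_\nu$ there are analytic coordinates in which $M$ is $\{0\}\times\HH^q\times\TT^\nu\times\R^p$ and $S_\nu$ is $\{0\}\times\HH^q\times\{0\}\times\R^p$. So $S_\nu$ is an analytic manifold with corners. The product $\pi_1\cdots\pi_{s+1}$ vanishes on $M$. By the identity theorem, one of its factors vanishes identically on each connected component of $S_\nu$. Thus $S_\nu$ is a disjoint union of relatively open sets $S_{\nu,1},\ldots,S_{\nu,s+1}$ with $\pi_i=0$ on $S_{\nu,i}$.

With the convention that the distance to the empty set is infinite, put
\[
O_{\nu,i}=\Big\{y\in M\,\Big|\,\operatorname{dist}(y,S_{\nu,i})<\operatorname{dist}(y,S_\nu\setminus S_{\nu,i}),\ \pi_i(y)<\frac1{s+1}\Big\}.
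\]
This is an open neighborhood of $S_{\nu,i}$ in $M$. For fixed $\nu$ these sets are pairwise disjoint. Hence the sets $O_i=\bigcup_\nu O_{\nu,i}$, $i=1,\ldots,s+1$, cover $M$, and no point lies in all of them.

Let $\zeta=(\zeta_1,\ldots,\zeta_{s+1})$ be a partition of unity subordinate to this cover. Let $\bar e$ be the barycentre of the standard simplex in $\R^{s+1}$, and let $H\subset\R^{s+1}$ be the subspace of vectors with coordinate sum zero. At every point some $\zeta_i$ vanishes, so $\bar e-\zeta$ maps $M$ into $H\setminus\{0\}$. By Lemma \ref{lem:faith}, $M$ is homotopy-equivalent to the cone $\Sigma_s$, hence contractible. Therefore $\bar e-\zeta$ is null-homotopic.

Regard $\R^{s+1}$ as the span of the first $s+1$ coordinates of $\R^n$. The boundary $\partial\Delta$ of the standard simplex lies in $\Sigma_s$. By Lemma \ref{lem:faith}, the map $\pi-\bar e$ is a homotopy equivalence from $M\cap\pi^{-1}(\partial\Delta)$ to $H\setminus\{0\}$. On this preimage,
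\[
\langle\bar e-\zeta,\ \pi-\bar e\rangle=\frac1{s+1}-\sum_{i=1}^{s+1}\zeta_i\pi_i>0 .
\]
So the straight homotopy between the two maps avoids the origin. We have found a null-homotopic homotopy equivalence to $H\setminus\{0\}$. This space has the homotopy type of the $(s-1)$-sphere, a contradiction.
\end{proof}

The proof also works for MPCC in place of MPOC. It does use that the data are analytic. With $C^2$-data, a kink can be hidden by a parametrization such as $y\mapsto(\max\{y,0\}^3,\max\{-y,0\}^3)$.

Finally, we show that the linear term in Theorem \ref{thm:cells} cannot be dropped, whichever regular reformulation is chosen.

\begin{example}[Unavoidable degeneracy]
Let $X=\LL$ be the set of nonnegative vectors in $\R^2$ with at most one nonzero entry, and let $(M,\pi)$ be any regular reformulation. Take any $f$ whose two partial derivatives at the origin are positive. All points of the fibre over the origin are local minimizers of $\mbox{MPOC}(0)$, hence T-stationary.

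Suppose that one of them is nondegenerate. By F1 it is strict, so it is the only point of this connected fibre. Again by F1, it has no biactive constraint. Near this point $M$ is therefore an analytic manifold with corners, on which $\pi_1$ or $\pi_2$ vanishes identically. But by properness, each neighborhood of the fibre is mapped onto a neighborhood of the origin in $\LL$. This contradiction shows that all points of the fibre are degenerate. \qed
\end{example}

The features found for the sparsity constraint in \cite{LS21,LS22} thus belong to semialgebraic optimization as a whole. Orthogonality type constraints give an exact description with LICQ and with the correct homotopy type of all lower level sets. The auxiliary variables may force degeneracy, and an arbitrarily small linear term removes it.

\begin{thebibliography}{99}

\bibitem[A'Campo(1975)]{AC}
A'Campo, N. (1975). La fonction z\^eta d'une monodromie. \emph{Commentarii Mathematici Helvetici}, 50:233--248.

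\bibitem[Balinski and Russakoff(1974)]{BR}
Balinski, M.~L. and Russakoff, A. (1974). On the assignment polytope. \emph{SIAM Review}, 16:516--525.

\bibitem[Bierstone and Milman(1988)]{BM}
Bierstone, E. and Milman, P.~D. (1988). Semianalytic and subanalytic sets. \emph{Publications Math\'ematiques de l'IH\'ES}, 67:5--42.

\bibitem[Bochnak et~al.(1998)]{BCR}
Bochnak, J., Coste, M., and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer, Berlin.

\bibitem[Burdakov et~al.(2016)]{BKS}
Burdakov, O.~P., Kanzow, C., and Schwartz, A. (2016). Mathematical programs with cardinality constraints: reformulation by complementarity-type conditions and a regularization method. \emph{SIAM Journal on Optimization}, 26:397--425.

\bibitem[Carbone and Fernando(2023)]{CF}
Carbone, A. and Fernando, J.~F. (2023). Surjective Nash maps between semialgebraic sets. arXiv:2306.00401.

\bibitem[Dempe and Dutta(2012)]{DD}
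Dempe, S. and Dutta, J. (2012). Is bilevel programming a special case of a mathematical program with complementarity constraints? \emph{Mathematical Programming}, 131:37--48.

\bibitem[Guill\'en et~al.(1988)]{GNPP}
Guill\'en, F., Navarro Aznar, V., Pascual-Gainza, P., and Puerta, F. (1988). \emph{Hyperr\'esolutions cubiques et descente cohomologique}. Lecture Notes in Mathematics 1335. Springer, Berlin.

\bibitem[Hironaka(1964)]{Hi}
Hironaka, H. (1964). Resolution of singularities of an algebraic variety over a field of characteristic zero I, II. \emph{Annals of Mathematics}, 79:109--326.

\bibitem[Kaibel and Walter(2015)]{KW}
Kaibel, V. and Walter, M. (2015). Simple extensions of polytopes. \emph{Mathematical Programming}, 154:381--406.

\bibitem[Lacher(1969)]{La}
Lacher, R.~C. (1969). Cell-like mappings I. \emph{Pacific Journal of Mathematics}, 30:717--731.

\bibitem[L\"ammel and Shikhman(2021)]{LS21}
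L\"ammel, S. and Shikhman, V. (2021). Optimality conditions for mathematical programs with orthogonality type constraints. arXiv:2110.11793.

\bibitem[L\"ammel and Shikhman(2022)]{LS22}
L\"ammel, S. and Shikhman, V. (2022). Global aspects of the continuous reformulation for cardinality-constrained optimization problems. arXiv:2212.13422.

\bibitem[Levin et~al.(2025)]{LKB}
Levin, E., Kileel, J., and Boumal, N. (2025). The effect of smooth parametrizations on nonconvex optimization landscapes. \emph{Mathematical Programming}, 209:63--111.

\bibitem[Scholtes and St\"ohr(2001)]{SS}
Scholtes, S. and St\"ohr, M. (2001). How stringent is the linear independence assumption for mathematical programs with complementarity constraints? \emph{Mathematics of Operations Research}, 26:851--863.

\bibitem[Spingarn and Rockafellar(1979)]{SR}
Spingarn, J.~E. and Rockafellar, R.~T. (1979). The generic nature of optimality conditions in nonlinear programming. \emph{Mathematics of Operations Research}, 4:425--430.

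\bibitem[van~den Dries and Miller(1996)]{DM}
van~den Dries, L. and Miller, C. (1996). Geometric categories and o-minimal structures. \emph{Duke Mathematical Journal}, 84:497--540.

\end{thebibliography}
\end{document}
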